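\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\pr{{\rm pr}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\def\col{{\rm col}}
\def\logit{{\rm logit}}

\begin{document}

\title{\bf\Large Doubly robust difference-in-differences estimation and model selection with nearly as many covariates as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate balancing makes difference-in-differences (DID) estimation of the conditional average treatment effect on the treated (ATT) doubly robust when the number $p$ of covariates is fixed. If $p$ grows and only the logistic propensity score model is correct, plugging in fitted scores creates a bias of order $p/n$. We show that this bias can be avoided for $p$ up to a constant multiple of $n/\log n$, without sparsity and for every matrix of confounders. The method conditions on a slightly perturbed version of the covariate totals of the treatment group. We first prove that the treatment can be reassigned, as in a randomized experiment, up to the sharp threshold $p=2cn/\log n$, where $c$ is the smallest entropy of an assignment allowed by positivity. We then construct a doubly robust estimator of the conditional ATT and a model selection criterion whose error bounds do not depend on $p$. Finally, we show that a constant effect can be estimated consistently for all designs if and only if $p={\rm o}(n)$, and that no polynomial rate is possible for $p\ge n/\log\log n$. The results concern statistical possibility, and we give no polynomial-time algorithm.

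\medskip
\noindent\textbf{Keywords}: Conditional inference, Covariate balancing, Double robustness, High-dimensional covariates, Incidental parameters, Information criterion, Phase transition, Propensity score analysis
\end{abstract}

\section{Introduction}

The semiparametric difference-in-differences (DID) approach of Abadie (2005) estimates the average treatment effect on the treated (ATT), as a function of covariates, by weighting changes in the outcome with the propensity score. Baba and Ninomiya (2025) made two additions. They balanced second-order moments of the covariates to obtain double robustness without fitting an outcome model, and they derived a criterion for choosing the covariates that modify the effect. Their theory keeps the number $p$ of covariates fixed, and they name high-dimensional covariates as a direction for further work. The question matters because a parallel trend is often credible only after conditioning on many covariates. How many can be used before double robustness and model selection break down?

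The difficult half of double robustness is the one in which the propensity score is logistic and the untreated trend is unspecified. Estimating $p$ coefficients in a first step generally leaves a bias of order $p/n$, which exceeds the standard error once $p\gg\sqrt n$ (Cattaneo, Jansson and Ma 2019). For the average treatment effect, Su et al.\ (2023) correct the leading bias and reach $p$ of order about $n^{2/3}$ under tail conditions on the covariates. Iterated corrections reach higher powers of $n$ in models where a smooth functional and an accurate Gaussian approximation are available (Koltchinskii 2022). Regularized balancing needs sparsity below $\sqrt n$ (Ning, Peng and Imai 2020; Tan 2020). Results for $p$ proportional to $n$ rely on a linear model (Cattaneo, Jansson and Newey 2018), on Gaussian covariates together with an outcome model (Jiang et al.\ 2022; Celentano and Wainwright 2023), or on purely categorical covariates (Zeng et al.\ 2024).

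Model selection meets the same obstacle. The oracle inequality of Lan and Syrgkanis (2024) contains a squared product of the errors of the two nuisance estimates. If the outcome model is wrong, this term is in general of order $p/n$. It then dominates the cost of estimating any effect model with far fewer than $p$ parameters.

In this article we do not estimate the logistic coefficients at all. Rosenbaum (1984, 1987) observed that they disappear after conditioning on the covariate totals of the treatment group, since all assignments with the same totals are equally likely. For continuous covariates these totals typically determine the assignment, and no randomness remains. Barber and Janson (2022) overcame such degeneracy in goodness-of-fit testing by conditioning on a randomly perturbed estimator. We use both ideas and add an information count. A perturbation small enough to remove the logistic coefficients discloses only about $(p/2)\log n$ nats, whereas the assignment has entropy of order $n$. This holds for every covariate matrix. The resulting propensity score is a conditional expectation, so its error in any fixed direction is controlled by Jensen's inequality, whatever the value of $p$.

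The paper is organized as follows. Section 2 gives the model. Section 3 constructs the conditional propensity score and finds the exact threshold, of order $n/\log n$, up to which the treatment can be reassigned (Theorem \ref{th1}). Section 4 gives a doubly robust estimator whose squared error for a $k$-dimensional effect model is of order $k/n$ (Theorem \ref{th2}), and an impossibility result for all estimators (Theorem \ref{th3}). Section 5 derives a model selection criterion and its oracle inequality (Theorem \ref{th4}). Section 6 states what remains open.

\section{Preparation}

\subsection{Model and assumptions}

For $i=1,\ldots,n$ we observe covariates $x_i\in\mathbb R^p$, a treatment indicator $d_i\in\{0,1\}$, and the change $\Delta_i$ in the outcome between two periods. All statements are conditional on the covariates, so their distribution is unrestricted. Let $e_i$ be the propensity score, $a_i$ the conditional ATT, and $\kappa_i$ the mean change in the control group at $x_i$. The conditional parallel trend and no-anticipation conditions give the representation in the first assumption.

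\begin{assumption}[Outcomes]\label{as1}
The pairs $(d_i,\Delta_i)$ are independent, and
\[
\Delta_i=\kappa_i+d_ia_i+\xi_i,\qquad \E[\xi_i\mid d_i]=0,\qquad \E[\exp(t\xi_i)\mid d_i]\le \exp(t^2/2)\quad(t\in\mathbb R).
\]
\end{assumption}

\begin{assumption}[Strong positivity]\label{as2}
For a fixed $\varepsilon\in(0,1/2)$, we have $\varepsilon\le e_i\le1-\varepsilon$ for all $i$.
\end{assumption}

Both assumptions are in force throughout. We write $d,e,a,\kappa,\Delta,\xi$ for the corresponding vectors in $\mathbb R^n$. Products and functions of such vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. The letter $A$ denotes positive constants that depend only on $\varepsilon$ and may change from line to line. We put $b=\log\{(1-\varepsilon)/\varepsilon\}$.

Let $X$ be the $n\times p$ covariate matrix. After deleting redundant columns it has rank $p$. Let the columns of $U$ be an orthonormal basis of its column space $\col(X)$, and put $H=UU^\T$. With $\logit(y)=\log\{y/(1-y)\}$, the two nuisance models are
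\[
\text{(P)}\quad \logit(e)\in\col(X),\qquad\qquad \text{(O)}\quad \kappa\in\col(X).
\]
A procedure is doubly robust if it works when at least one of them holds, without being told which.

\subsection{Working models and risk}

A working model for the conditional ATT is a linear space $F\subset\mathbb R^n$, for example $\{(z_i^\T\theta)_{i\le n}:\theta\in\mathbb R^k\}$ for effect modifiers $z_i$. We measure error by $|g-a|^2/n$, which is within a factor $1/\varepsilon$ of the weighted loss $n^{-1}\sum_ie_i(g_i-a_i)^2$ of Baba and Ninomiya (2025). For statements with sharp constants we use
\[
\langle h,g\rangle_w=\sum_{i=1}^nw_ih_ig_i,\qquad \|h\|_w^2=\langle h,h\rangle_w,\qquad w_i=e_i(1-e_i)\ge\varepsilon/2.
\]
The only restriction on the trend concerns the size of its nonlinear part $\kappa^\perp=(I-H)\kappa$.

\begin{assumption}[Size of the trend, for a space $F$]\label{as3}
$|h\kappa^\perp|\le|h|$ for all $h\in F$.
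\end{assumption}

This holds under (O), and more generally if $\max_i|\kappa_i^\perp|\le1$. For a constant effect it follows from $n^{-1}\sum_i\kappa_i^2\le1$. The constants in Assumptions \ref{as1} and \ref{as3} only fix the unit of the outcome.

We also need the functions in $F$ not to be concentrated on a few units. For an integer $1\le u\le n$, define
\[
\lambda(F,u)=\max\Big\{\Big(\sum_{i\in S}h_i^2\Big)^{1/2}:\ h\in F,\ |h|=1,\ \#S\le u\Big\}.
\]
For a constant effect, $\lambda(F,u)=(u/n)^{1/2}$. More generally, if $n^{-1}\sum_iz_iz_i^\T=I_k$, then $\lambda(F,u)^2\le u\max_i|z_i|^2/n$. Some condition of this kind is unavoidable, because $X$ may contain indicators of $p$ individual units, whose effects are then not identified. The condition involves only the effect modifiers. Nothing is assumed about $X$.

\section{Covariate balancing by conditioning}

\subsection{Construction and its statistical properties}

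Fix $\sigma\in(0,1]$, draw $G\sim{\rm N}(0,I_p)$ independently of the data, and set $T=U^\T d+\sigma G$. Define a distribution on assignments $s\in\{0,1\}^n$ and its mean by
\begin{equation}\label{Q}
Q(s\mid T)\propto\exp\Big(-\frac{|T-U^\T s|^2}{2\sigma^2}\Big),\qquad \tilde e=\sum_s s\,Q(s\mid T).
\end{equation}
Thus $\tilde e_i$ is the frequency with which unit $i$ is treated among the assignments that have almost the observed covariate totals. We call $\tilde e$ the conditional propensity score. It involves neither unknown parameters nor outcomes.

Under (P), write $\logit(e)=U\alpha$, so that $|\alpha|^2\le b^2n$. For the analysis only, let $\pr^*$ and $\E^*$ refer to the distribution under which the data are unchanged and $G\sim{\rm N}(\sigma\alpha,I_p)$ independently of them.

\begin{lemma}\label{le1}
Under (P), the following hold.
\begin{enumerate}
\item[(i)] Under $\pr^*$, the conditional distribution of $d$ given $T$ is $Q(\cdot\mid T)$.
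\item[(ii)] Every event $E$ satisfies
\[
|\pr(E)-\pr^*(E)|\le b\sigma\sqrt n/2,\qquad \pr(E)\le\exp(b^2n\sigma^2/2)\,\pr^*(E)^{1/2}.
\]
\item[(iii)] $\E^*[\exp\{v^\T(d-\tilde e)\}]\le\exp(|v|^2/2)$ for every nonrandom $v\in\mathbb R^n$.
\item[(iv)] $\E^*[\exp(|\tilde e-e|^2)]\le(5/\sigma^2)^{p/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_e(s)\propto\exp(\alpha^\T U^\T s)$ be the distribution of $d$. Under $\pr^*$, the joint density of $(d,T)$ at $(s,y)$ is proportional to
\[
\exp\Big(\alpha^\T U^\T s-\frac{|y-U^\T s-\sigma^2\alpha|^2}{2\sigma^2}\Big)
=\exp\Big(\alpha^\T y-\frac{\sigma^2|\alpha|^2}2\Big)\exp\Big(-\frac{|y-U^\T s|^2}{2\sigma^2}\Big).
\]
This proves (i). The two distributions of $G$ are at total variation distance at most $\sigma|\alpha|/2$, and their likelihood ratio has second moment $\exp(\sigma^2|\alpha|^2)$. With the Cauchy--Schwarz inequality, this gives (ii).

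Hoeffding's lemma gives $\E[\exp\{v^\T(d-e)\}]\le\exp(|v|^2/8)$. By (i), $\tilde e=\E^*[d\mid T]$, so Jensen's inequality gives the same bound for $\tilde e-e$ under $\pr^*$. Writing $d-\tilde e=(d-e)-(\tilde e-e)$ and using the Cauchy--Schwarz inequality proves (iii).

For (iv), let $f$ be the density of $T$ under $\pr^*$. By the variational formula for the Kullback--Leibler divergence,
\[
{\rm KL}\{Q(\cdot\mid T)\,\|\,P_e\}\ge\sup_v\{v^\T(\tilde e-e)-|v|^2/8\}=2|\tilde e-e|^2.
\]
Bayes' formula gives $Q(s\mid T)/P_e(s)\le(2\pi\sigma^2)^{-p/2}/f(T)$. Hence
\[
\E^*[\exp(|\tilde e-e|^2)]\le(2\pi\sigma^2)^{-p/4}\int f^{1/2}.
\]
Put $\mu=\E^*[T]$. Then $\E^*[\exp\{v^\T(T-\mu)\}]\le\exp(5|v|^2/8)$, and averaging over $v\sim{\rm N}(0,2I_p/5)$ yields $\E^*[\exp(|T-\mu|^2/5)]\le2^{p/2}$. Therefore
\[
\int f^{1/2}\le\Big\{\int f(y)\exp(|y-\mu|^2/5)\,{\rm d}y\int\exp(-|y-\mu|^2/5)\,{\rm d}y\Big\}^{1/2}\le(10\pi)^{p/4},
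\]
which proves (iv).
\end{proof}

For $\sigma^2=1/n$, part (iv) bounds $|\tilde e-e|^2$ by a multiple of $p\log n$, which is comparable to the accuracy of a fitted score. The gain lies in part (iii), where $p$ does not appear.

\subsection{The sharp threshold for reassignment}

A draw from $Q(\cdot\mid T)$ plays the role of a second run of the assignment mechanism. We now determine when any method can produce such a run.

Let $\mathcal E$ be the set of vectors $e$ satisfying (P) and Assumption \ref{as2}. A \emph{reassignment scheme} is a sequence of Markov kernels $K$ on $\{0,1\}^n$, which may depend on $X$ but not on $e$. Let $d'$ be drawn from $K(d,\cdot)$. The scheme is \emph{valid} if the total variation distance between the distributions of $(d,d')$ and $(d',d)$ tends to zero uniformly over $\mathcal E$. It is \emph{nontrivial} if $\liminf_n\inf_{e\in\mathcal E}\E[|d-d'|^2]/n>0$, that is, if it changes a positive fraction of the assignments. Write $c(y)=-y\log y-(1-y)\log(1-y)$.

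\begin{theorem}\label{th1}
(i) If $\limsup_n p\log n/n<2c(\varepsilon)$, then for every sequence of covariate matrices the scheme $d'\sim Q(\cdot\mid T)$ with $\sigma^2=1/(n\log n)$ is valid and nontrivial.

(ii) If $p\le n$ and $\liminf_n p\log n/n>2c(\varepsilon)$, then there is a sequence of covariate matrices for which no scheme is both valid and nontrivial.
\end{theorem}

\begin{proof}
(i) Under $\pr^*$, the vectors $d$ and $d'$ are independent and identically distributed given $T$. Validity follows from Lemma \ref{le1}(ii).

The covariance matrix of $U^\T d$ is at most $I_p/4$. Since Gaussian distributions maximize entropy for a given covariance, the mutual information between $d$ and $T$ is at most $(p/2)\log\{1+1/(4\sigma^2)\}=\{1+{\rm o}(1)\}(p/2)\log n$. The entropy of $d$ is at least $nc(\varepsilon)$. Its conditional entropy given $T$ is therefore at least $\delta n$, for some $\delta>0$ and all large $n$. Subadditivity of entropy and the inequality $c(y)\le2\{y(1-y)\}^{1/2}$ give
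\[
\delta n\le\sum_i\E^*[c(\tilde e_i)]\le2\Big\{n\sum_i\E^*[\tilde e_i(1-\tilde e_i)]\Big\}^{1/2}=\{2n\E^*[|d-d'|^2]\}^{1/2}.
\]
Lemma \ref{le1}(ii) transfers this lower bound to $\pr$.

(ii) Choose $\varepsilon<\varepsilon_1<\varepsilon_2<1/2$ with $\liminf p\log n/n>2c(\varepsilon_2)$. Let $P_0$ be the distribution of $d$ when all $e_i=\varepsilon_1$.

We first choose the design. Take $X=(1,Y)$, where $Y$ is $n\times(p-1)$ with independent standard normal entries. Call $s\in\{0,1\}^n$ \emph{isolated} if there is no $s'\in\{0,1\}^n$ with
\[
\sum_is_i'\le\varepsilon_2n,\qquad |s-s'|^2\ge n/\log n,\qquad |Y^\T(s-s')|\le3\sqrt n(\log n)^2.
\]
At most $\exp\{nc(\varepsilon_2)\}$ vectors satisfy the first condition. For a fixed pair satisfying the second, the third has probability at most
\[
\pr\{\chi^2_{p-1}\le9(\log n)^5\}\le\Big\{\frac{27(\log n)^5}{p-1}\Big\}^{(p-1)/2}=\exp[-\{1/2-{\rm o}(1)\}p\log n].
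\]
So each $s$ fails to be isolated with probability at most $\exp(-2\delta n)$, for some $\delta>0$. Also, the operator norm of $Y$ is at most $3\sqrt n$ with probability tending to one. By Markov's inequality we can fix $Y$ such that $X$ has rank $p$ and
\begin{equation}\label{iso}
P_0(d\text{ is not isolated})\le\exp(-\delta n),\qquad |Y^\T v|\le3\sqrt n\,|U^\T v|\quad(v\in\mathbb R^n).
\end{equation}

Now let $K$ be valid. Put a prior on $e$ by setting $\logit(e)=\logit(\varepsilon_1)1+U\gamma$ with $\gamma\sim{\rm N}\{0,I_p/(\log n)^2\}$. With prior probability tending to one, all coordinates of $U\gamma$ are at most $2/(\log n)^{1/2}$ in absolute value. In that case $e\in\mathcal E$ and $P_e\le\exp\{{\rm o}(n)\}P_0$. Thus, under the joint distribution of $(\gamma,d,d')$, the vector $d$ is isolated with probability tending to one. By validity, also $\sum_id_i'\le\varepsilon_2n$ with probability tending to one, and
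\[
R=\frac{P_e(d')K(d',d)}{P_e(d)K(d,d')}
\]
converges to one in probability. Indeed, given $e$, the mean of $|R-1|$ is at most twice the total variation distance in the definition of validity.

Here $\log R$ equals $\gamma^\T U^\T(d'-d)$ plus a function of $(d,d')$. Given $(d,d')$, the vector $\gamma$ has its posterior distribution given $d$. The negative log density of this distribution is convex, with Hessian at most $\{(\log n)^2+1/4\}I_p$. A density $\exp(-V)$ on the line with $0\le V''\le L$ is bounded by $\{L/(2\pi)\}^{1/2}$, as one sees by expanding $V$ at its minimum. Conditioning also on the component of $\gamma$ orthogonal to $U^\T(d'-d)$, we obtain
\[
\pr(|\log R|\le1\mid d,d')\le\frac{2\log n}{|U^\T(d'-d)|}.
\]
It follows that $|U^\T(d'-d)|\le(\log n)^2$ with probability tending to one. By \eqref{iso} and isolation, $|d-d'|^2<n/\log n$ with probability tending to one. Hence $K$ fails to be nontrivial.
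\end{proof}

\begin{remark}
As $\varepsilon\to1/2$ the threshold becomes $2n/\log_2n$, the classical bound for the coin-weighing problem (Erd\H os and R\'enyi 1963). The choice of $Y$ above is a first-moment argument familiar from vector balancing (Turner, Meka and Rigollet 2020).
\end{remark}

\begin{remark}
Suppose that $\Delta-da$ is independent of $d$ given the covariates, which is stronger than Assumption \ref{as1}. Then Lemma \ref{le1} shows that any randomization test of a hypothesized $a$, calibrated by $Q(\cdot\mid T)$, exceeds its nominal level by at most $b\sigma\sqrt n/2$. We do not use this independence below.
\end{remark}

\section{Doubly robust estimation of the conditional ATT}

\subsection{Estimation method and its statistical properties}

For $\hat e\in[0,1]^n$ and $h,g\in\mathbb R^n$, define
\[
\omega_{\hat e}(h)=(I-H)\{(d-\hat e)h\},\qquad B_{\hat e}(h,g)=\omega_{\hat e}(h)^\T(dg),\qquad N_{\hat e}(h)=\omega_{\hat e}(h)^\T(\kappa+\xi).
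\]
Note that $|\omega_{\hat e}(h)|\le|h|$ and $|B_{\hat e}(h,g)|\le|h||g|$. The weights satisfy $X^\T\omega_{\hat e}(h)=0$ exactly. As $h$ runs through $k$ effect modifiers, these $kp$ equations are the counterpart of second-order balancing, although we condition on only $p$ totals.

Put $c_0=\varepsilon^2/16$. We take $\hat e=\tilde e$ if the observable condition
\begin{equation}\label{check}
B_{\tilde e}(h,h)\ge c_0|h|^2\qquad(h\in F)
\end{equation}
holds, and $\hat e=0$ otherwise. The estimator $\hat g\in F$ solves
\begin{equation}\label{ee}
\omega_{\hat e}(h)^\T(\Delta-d\hat g)=0\qquad(h\in F),
\end{equation}
and is set to zero if there is no unique solution. For $\hat e=0$ this is least squares. With a fitted score in place of $\hat e$, it is a version of the doubly robust E-estimator for a partially linear model (Robins, Mark and Newey 1992; Robins and Rotnitzky 2001).

\begin{lemma}\label{le2}
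Let $F$ have dimension $k$ and satisfy Assumption \ref{as3}. Let $u\le n$ be an integer with
\begin{equation}\label{u}
u\ge k+p\log(5/\sigma^2)+n\sigma^2,
\end{equation}
and put $\lambda=\lambda(F,u)$ and $F^+=F+{\rm span}(a)$.
\begin{enumerate}
\item[(i)] With probability at least $1-2\exp(-u)$, all $h\in F$ and $g\in F^+$ satisfy
\[
|H\{(d-e)h\}|\le6\lambda|h|,\qquad|B_e(h,g)-\langle h,g\rangle_w|\le12\lambda|h||g|.
\]
\item[(ii)] Under (P), with probability at least $1-\exp(-u)$, all $h\in F$ satisfy $|(\tilde e-e)h|\le A\lambda|h|$.
\item[(iii)] Let $N=N_{\tilde e}$ under (P), or $N=N_{\hat e}$ under (O), where $\hat e\in[0,1]^n$ is any function of $(d,G)$. For $t\ge0$, with probability at least $1-\exp(-t)$, all $h\in F$ satisfy $|N(h)|\le A(k+t+n\sigma^2)^{1/2}|h|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $h\in F$, let $S$ index its $u$ largest coordinates in absolute value. Then
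\begin{equation}\label{split}
\sum_{i\in S}h_i^2\le\lambda^2,\qquad |h_i|\le\lambda/\sqrt u\quad(i\notin S).
\end{equation}

(i) The space $V=(1-e)F^++\col(X)$ has dimension at most $2u$. Fix unit vectors $h\in F$ and $v\in V$, and consider $\sum_i(d_i-e_i)h_iv_i$. The terms in $S$ contribute at most $\lambda$ in absolute value. By \eqref{split} and Hoeffding's inequality, the others contribute more than $2\lambda$ with probability at most $2\exp(-8u)$. There are $1/4$-nets of the two unit spheres with at most $9^{3u}$ pairs of points. Hence the bilinear form has norm at most $6\lambda$ on $F\times V$, with probability at least $1-2\exp(-u)$. Taking $v\in\col(X)$ gives the first bound. The second follows from
\[
B_e(h,g)-\langle h,g\rangle_w=\sum_i(d_i-e_i)h_i(1-e_i)g_i-[H\{(d-e)h\}]^\T(dg).
\]

(ii) By Lemma \ref{le1}(ii) and (iv), Markov's inequality and \eqref{u}, we have $|\tilde e-e|^2\le(b^2+3)u$ with probability at least $1-\exp(-u)$. For unit $h$, \eqref{split} gives $|(\tilde e-e)h|\le\lambda+\lambda|\tilde e-e|/\sqrt u$.

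(iii) We have
\begin{equation}\label{N}
N_{\hat e}(h)=(d-\hat e)^\T(h\kappa^\perp)+\omega_{\hat e}(h)^\T\xi.
\end{equation}
Given $(d,G)$, the exponential of the second term has mean at most $\exp(|h|^2/2)$. Under (P), Lemma \ref{le1}(iii) applies to the first term, because $h\kappa^\perp$ is nonrandom. Thus $\E^*[\exp\{N(h)\}]\le\exp(|h|^2)$ for $h\in F$. Using a $1/2$-net and then Lemma \ref{le1}(ii), we obtain
\[
\pr\Big\{\sup_{h\in F,\,|h|=1}N(h)>2y\Big\}\le\exp(b^2n\sigma^2/2)\{5^k\exp(-y^2/4)\}^{1/2},
\]
which gives the claim. Under (O), the first term of \eqref{N} vanishes, and the net argument applies directly under $\pr$.
\end{proof}

\begin{theorem}\label{th2}
Suppose that $a\in F$, with $F$, $u$ and $\lambda$ as in Lemma \ref{le2}.

(i) There is $\lambda_0>0$, depending only on $\varepsilon$, with the following property. If $\lambda\le\lambda_0$ and either (P) or (O) holds, then for every $t\ge0$,
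\[
\frac1n|\hat g-a|^2\le A\Big(\frac{k+t}n+\sigma^2\Big)
\]
with probability at least $1-\exp(-t)-3\exp(-u)$.

(ii) Let $F$ be generated by a fixed number $k$ of effect modifiers with $n^{-1}\sum_iz_iz_i^\T=I_k$, and write $a_i=z_i^\T\theta$ and $\hat g_i=z_i^\T\hat\theta$. Suppose that (P) holds, $\sigma^2=1/(n\log n)$ and $\lambda\to0$. Then
\[
\sqrt n(\hat\theta-\theta)=\Big(\frac1n\sum_iw_iz_iz_i^\T\Big)^{-1}W_n+\oP(1).
\]
Under $\pr^*$, whose total variation distance from $\pr$ tends to zero, $W_n$ has mean zero and, for every unit vector $v\in\mathbb R^k$,
\begin{equation}\label{var}
{\rm var}^*[v^\T W_n]\le\min_{\gamma\in\mathbb R^p}\frac1n\sum_iw_i(\kappa_i^\perp z_i^\T v-x_i^\T\gamma)^2+\frac1n\sum_i(z_i^\T v)^2\E[(d_i-e_i)^2\xi_i^2]+{\rm o}(1).
\end{equation}
If (O) also holds, then $W_n=n^{-1/2}\sum_i(d_i-e_i)z_i\xi_i+\oP(1)$.
\end{theorem}

\begin{proof}
(i) Work on the events of Lemma \ref{le2}. Suppose first that (P) holds. Since $|B_{\tilde e}(h,g)-B_e(h,g)|\le|(\tilde e-e)h||g|$, we have
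\begin{equation}\label{Bw}
|B_{\tilde e}(h,g)-\langle h,g\rangle_w|\le A\lambda|h||g|\qquad(h\in F,\ g\in F^+).
\end{equation}
For small $\lambda_0$ this implies \eqref{check}, so $\hat e=\tilde e$.

Suppose instead that (O) holds. If $12\lambda_0\le\varepsilon/4$, then for $h\in F$,
\[
\varepsilon|h|^2/4\le B_e(h,h)\le|h|\,|(I-H)(dh)|=|h|\,B_0(h,h)^{1/2}.
\]
So $B_0(h,h)\ge c_0|h|^2$.

In both cases, $B_{\hat e}(h,h)\ge c_0|h|^2$ on $F$ for the chosen $\hat e$, and \eqref{ee} has a unique solution. Taking $h=\hat g-a$ in \eqref{ee} gives $c_0|h|^2\le B_{\hat e}(h,h)=N_{\hat e}(h)$. Lemma \ref{le2}(iii) completes the proof.

(ii) For $v\in\mathbb R^k$, let $h_i=z_i^\T v/\sqrt n$, and define $W_n$ by $v^\T W_n=N_{\tilde e}(h)$. Then $W_n=\OP(1)$, and the expansion follows from \eqref{ee} and \eqref{Bw}, since $u\to\infty$. Under $\pr^*$, the two terms of \eqref{N} are centered and uncorrelated.

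Let $|v|=1$, and let $r$ be the projection of $h\kappa^\perp$ on $\col(X)$ for $\langle\cdot,\cdot\rangle_w$, so that $|r|\le A$. As $\tilde e=\E^*[d\mid T]$, the variance of $(d-\tilde e)^\T(h\kappa^\perp-r)$ is at most that of $d^\T(h\kappa^\perp-r)$. The latter is the first term of \eqref{var}. The variance of $(d-\tilde e)^\T r$ is at most $\sigma^2|r|^2\to0$, because $r^\T U(T-\sigma^2\alpha)$ predicts $r^\T d$ with that mean squared error.

Finally, $|\omega_{\tilde e}(h)-(d-e)h|$ is at most two and tends to zero in probability, by Lemma \ref{le2}(i) and (ii). Hence $\omega_{\tilde e}(h)^\T\xi-\{(d-e)h\}^\T\xi$ tends to zero in mean square. This proves the remaining assertions.
\end{proof}

With $\sigma^2=1/n$, the bound in (i) is the rate $k/n$ of a randomized experiment. For a fixed number of bounded, standardized effect modifiers, the condition on $\lambda$ holds whenever $p$ is at most a small constant times $n/\log n$. The right-hand side of \eqref{var} is the variance that fixed-$p$ theory gives for \eqref{ee} with maximum likelihood scores. Thus, for $p={\rm o}(n/\log n)$, the dimension does not inflate the variance either. When both models hold, the expansion is that of the estimator of Robinson (1988) with known nuisance functions.

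\begin{remark}
Theorem 1 of Baba and Ninomiya (2025) is stated with an unspecified trend even when the propensity score model is wrong. That term is dropped in its proof, and it cannot be allowed. Let $x=(1,y)^\T$ with $y$ uniform on $[-1,1]$, and set $\kappa=(5y^3-3y)/2$, $e=1/2+\kappa/4$ and $a=0$. The constant working score $1/2$ satisfies all of their moment conditions, since $\kappa$ is orthogonal to quadratic polynomials. Yet the estimated intercept tends to $\E[\kappa^2]=1/7$. For this reason, (O) contains no unspecified term.
\end{remark}

\subsection{A limit for all estimators}

Consider a constant effect $a_i\equiv\theta$ with $n^{-1}\sum_i\kappa_i^2\le1$. Take $u=\lfloor\lambda_0^2n\rfloor$ and $\sigma^2=\max\{1/n,\exp(-2\delta n/p)\}$. If $\delta>0$ is small, and $p/n$ is then small enough, \eqref{u} holds for large $n$. Theorem \ref{th2} gives
\begin{equation}\label{rate}
\hat\theta-\theta=\OP\{n^{-1/2}+\exp(-\delta n/p)\}
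\end{equation}
uniformly over all covariate matrices, under either (P) or (O). The next result shows that a second term depending on $n/p$ is necessary.

\begin{theorem}\label{th3}
Let $1\le p\le n$ and $r=\lceil n/p\rceil$. There is a covariate matrix such that every estimator $\hat\theta$ satisfies
\[
\pr\{|\hat\theta-\theta|\ge\exp(-Ar2^r)\}\ge1/2
\]
under some distribution with a constant effect $\theta$ for which (P) holds and $|\Delta_i|\le1$.
\end{theorem}

\begin{proof}
Divide the units into $p$ nonempty groups of size at most $r$. Give each group one covariate, equal to $2^{j-1}$ on its $j$th unit and zero outside the group. We construct two priors, each independent across groups, that produce the same distribution of the data. We describe a group of size $r$. The construction for a smaller group is the same and permits the same effect.

Put $R=2^r$, $b_0=\min(b,1)$ and $\zeta_l=1+b_0l/R^2$ for $0\le l<R$. The logistic coefficient $\log\zeta_l$ respects Assumption \ref{as2}. It gives the assignment $s\in\{0,1\}^r$ probability
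\[
P_l(s)=\zeta_l^{\nu(s)}/Z_l,\qquad\nu(s)=\sum_j2^{j-1}s_j,\qquad Z_l\le3R.
\]
The map $\nu$ is a bijection onto $\{0,\ldots,R-1\}$. Let $\sum_\nu q_{l\nu}y^\nu$ be the $l$th Lagrange polynomial for the nodes $\zeta_0,\ldots,\zeta_{R-1}$. Then $\sum_lq_{l\nu}\zeta_l^{\nu'}=1\{\nu=\nu'\}$ for $0\le\nu,\nu'<R$, and the product formula gives $\sum_\nu|q_{l\nu}|\le(3R^2/b_0)^{R-1}$. Every function $f$ on $\{0,1\}^r$ can therefore be written as
\begin{equation}\label{vand}
f=\sum_l\beta_lP_l,\qquad \beta_l=Z_l\sum_sq_{l\nu(s)}f(s),\qquad|\beta_l|\le R^{-1}(3R^2/b_0)^R\max|f|.
\end{equation}

Let $\tau=(3R^2/b_0)^{-R}/(2r)$ and $\bar P=R^{-1}\sum_lP_l$. Under the first prior, $\theta=\tau$, $\kappa=0$, the index $l$ is uniform, and $\Delta_j\in\{-1,1\}$ has conditional mean $\tau d_j$. The probability of observing $(d,\Delta)=(s,y)$ in the group is
\begin{equation}\label{mix}
2^{-r}\bar P(s)\prod_j(1+\tau s_jy_j).
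\end{equation}

For each $y\in\{-1,1\}^r$, apply \eqref{vand} to $f(s)=\bar P(s)\{\prod_j(1+\tau s_jy_j)-1\}$. Since $|f|\le2r\tau$, the coefficients satisfy $|\beta_l(y)|\le1/R$. Hence $\pi(l,y)=2^{-r}\{R^{-1}+\beta_l(y)\}$ is nonnegative, and $\sum_l\pi(l,y)P_l(s)$ equals \eqref{mix}. Summing over $s$ and $y$ shows that $\pi$ is a probability distribution. Under the second prior, set $\theta=0$ and $\xi=0$, and draw $(l,\kappa)$ from $\pi$.

The data have the same distribution under both priors, whereas the effects differ by $\tau$. So any estimator errs by at least $\tau/2\ge\exp(-Ar2^r)$ with probability at least $1/2$ under one of the priors, and hence at some point of its support.
\end{proof}

By \eqref{rate} and Theorem \ref{th3}, consistent estimation uniformly over designs is possible if and only if $p={\rm o}(n)$. If $p\ge n/\log\log n$, then $r2^r={\rm o}(\log n)$, and no polynomial rate is attainable. The passage from the parametric rate to the absence of any polynomial rate therefore takes place between the orders $n/\log n$ and $n/\log\log n$.

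\begin{remark}
The proof is a quantitative form of the non-identification arguments for binary panel models, in which mixtures over an incidental parameter fill an open set of distributions (Chamberlain 2010). Both the logistic link and the unequal covariate values matter. With a linear propensity score, or with group indicators alone, root-$n$ estimation remains possible for $p$ proportional to $n$ (Cattaneo, Jansson and Newey 2018; Zeng et al.\ 2024).
\end{remark}

\section{Model selection criterion}

\subsection{Derivation of the criterion}

We now allow $a$ to be arbitrary. Let $\{F_m\}$ be a finite collection of working models, with numbers $L_m\ge\max(1,\dim F_m)$ such that $\sum_m\exp(-L_m)\le1$. For subset selection among $q$ effect modifiers, we may take $L_m=k\{2+\log(q/k)\}$ for a subset of size $k\ge1$.

Set $\sigma^2=1/n$. Use $\hat e=\tilde e$ if \eqref{check} holds on every space $F_m+F_{m'}$, and $\hat e=0$ otherwise. With this common $\hat e$, let $\hat g_m$ solve \eqref{ee} on $F_m$. We compare two fitted models by the antisymmetric statistic
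\[
\Gamma(m,m')=2\,\omega_{\hat e}(\hat g_{m'}-\hat g_m)^\T\{\Delta-d(\hat g_m+\hat g_{m'})/2\}.
\]
Writing $\rho_m=a-\hat g_m$ and $h=\hat g_{m'}-\hat g_m=\rho_m-\rho_{m'}$, we have
\begin{equation}\label{Gam}
\Gamma(m,m')=B_{\hat e}(h,\rho_m+\rho_{m'})+2N_{\hat e}(h).
\end{equation}
By \eqref{Bw}, the first term approximates the difference of losses $\|\rho_m\|_w^2-\|\rho_{m'}\|_w^2$ under (P). We select a minimizer $\hat m$ of
\[
{\rm IC}(m)=\max_{m'}\{\Gamma(m,m')-CL_{m'}\}+CL_m,
\]
where $C$ is a constant. If $B_{\hat e}$ is symmetric, this reduces to a goodness-of-fit term plus a penalty, as in Birg\'e and Massart (2001). The pairwise form, which we borrow from Baraud, Birg\'e and Sart (2017), is needed because $B_{\tilde e}$ is not symmetric.

\subsection{Oracle inequality}

\begin{theorem}\label{th4}
There are positive constants $\lambda_1$ and $C_1$, depending only on $\varepsilon$, with the following property. Let $u\le n$ be an integer with $u\ge4\max_mL_m+p\log(5n)+1$. Suppose that every space $F_m+F_{m'}$ satisfies Assumption \ref{as3}, that $\lambda=\max_{m,m'}\lambda(F_m+F_{m'},u)\le\lambda_1$, and that $C\ge C_1$. For $t\ge0$, each of the following holds with probability at least $1-\exp(-t)-3\exp(-u/2)$.

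(i) If either (P) or (O) holds, then
\[
|\hat g_{\hat m}-a|^2\le A\min_m\Big\{\min_{g\in F_m}|g-a|^2+C(L_m+t)\Big\}.
\]

(ii) If (P) holds, then
\[
\|\hat g_{\hat m}-a\|_w^2\le\min_m\Big\{(1+A\lambda+AC^{-1/2})\min_{g\in F_m}\|g-a\|_w^2+AC(L_m+t)\Big\}.
\]
\end{theorem}

\begin{proof}
There are at most $\exp(2\max_mL_m)\le\exp(u/2)$ pairs of models. Apply Lemma \ref{le2} to each space $F_m+F_{m'}$, with $t$ replaced by $L_m+L_{m'}+t$, and argue as in the proof of Theorem \ref{th2}(i). We drop the subscript $\hat e$. With the stated probability, all pairs and all $h\in F_m+F_{m'}$ satisfy
\begin{equation}\label{event}
B(h,h)\ge c_0|h|^2,\qquad|N(h)|\le A_0(L_m+L_{m'}+t)^{1/2}|h|,
\end{equation}
where $A_0$ depends only on $\varepsilon$. Under (P), we also have $\hat e=\tilde e$, and \eqref{Bw} holds for each of these spaces. With $\eta=A_0C^{-1/2}$, \eqref{event} implies
\begin{equation}\label{young}
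2|N(h)|\le\eta|h|^2+\eta C(L_m+L_{m'}+t).
\end{equation}
For $g\in F_m$ and $h=\hat g_m-g$, equation \eqref{ee} gives
\begin{equation}\label{single}
c_0|h|^2\le B(h,h)=B(h,a-g)+N(h).
\end{equation}

(i) Choose $C_1$ so that $\eta\le c_0/2$. In \eqref{Gam} we have $\rho_m+\rho_{m'}=2\rho_m-h$. Hence \eqref{event} and \eqref{young} give
\[
\Gamma(m,m')\le\frac4{c_0}|\rho_m|^2-\frac{c_0}4|\hat g_{m'}-\hat g_m|^2+C(L_m+L_{m'}+t).
\]
Put $D_m=4|\rho_m|^2/c_0+C(2L_m+t)$. Then ${\rm IC}(m)\le D_m$, and by antisymmetry
\[
{\rm IC}(\hat m)\ge-\Gamma(m,\hat m)-CL_m+CL_{\hat m}\ge\frac{c_0}4|\hat g_{\hat m}-\hat g_m|^2-D_m.
\]
Therefore $|\hat g_{\hat m}-\hat g_m|^2\le8D_m/c_0$. By \eqref{single}, $|\rho_m|^2\le A(|a-g|^2+L_m+t)$ for every $g\in F_m$. The triangle inequality gives the claim.

(ii) Put $J(m)=\|\rho_m\|_w^2+CL_m$ and $J_*=\min_mJ(m)$. By \eqref{Bw}, \eqref{Gam} and \eqref{young},
\[
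|\Gamma(m,m')+CL_m-CL_{m'}-J(m)+J(m')|\le\delta\{J(m)+J(m')+Ct\},
\]
where $\delta=A(\lambda+\eta)$. Choose $\lambda_1$ and $C_1$ so that $\delta\le1/2$. At a minimizer of $J$, the criterion is at most $2\delta J_*+\delta Ct$. On the other hand,
\[
{\rm IC}(\hat m)\ge(1-\delta)J(\hat m)-(1+\delta)J_*-\delta Ct.
\]
Hence $J(\hat m)\le(1+8\delta)J_*+2Ct$.

It remains to bound $J(m)$. In \eqref{single}, let $g$ be the projection of $a$ on $F_m$ for $\langle\cdot,\cdot\rangle_w$. Then \eqref{Bw} gives $|B(h,a-g)|\le A\lambda|h||a-g|$, so that
\[
\|\rho_m\|_w^2=\|a-g\|_w^2+\|h\|_w^2\le(1+A\lambda^2)\|a-g\|_w^2+A(L_m+t).
\]
Substituting this into the bound for $J(\hat m)$ completes the proof.
\end{proof}

The number of confounders appears in the condition on $\lambda$, but in neither the penalty nor the remainder. For example, suppose that the effect is linear in an unknown set of $k$ out of $q$ modifiers and that this set is among the candidates. Then the selected model has squared error $\OP[k\{1+\log(q/k)\}/n]$, the usual rate of sparse regression. This holds even if the logistic model is dense and the outcome model is wrong.

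\section{Discussion}

Double robustness and model selection for the conditional ATT remain available, at the rates of a randomized experiment, with up to a constant times $n/\log n$ arbitrary confounders. The bias of order $p/n$ is thus a feature of plug-in scores, and it is not a statistical limit for this problem. A statistical limit does appear slightly later, by Theorem \ref{th3}.

Three qualifications should be kept in mind. First, the threshold in Theorem \ref{th1} is exact for reassignment. For estimation we have located the transition only between the orders $n/\log n$ and $n/\log\log n$, and we do not know where in this window it lies.

Second, the definition of $\tilde e$ involves a sum over $2^n$ assignments. Sampling from \eqref{Q} resembles a hard vector-balancing problem, and we claim no efficient implementation and report no numerical experiments. Whether a polynomial-time method can match Theorem \ref{th2} for all designs is open.

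Third, root-$n$ estimation in Theorem \ref{th2} requires a correct model for the effect. With unrestricted heterogeneity, indicators of individual units already leave an uncertainty of order $p/n$ in the average effect. Theorem \ref{th4} describes what is retained in that case. Its leading constant is close to one for the weights $e_i(1-e_i)$, while for the weights $e_i$ we have proved only a bounded leading constant.

\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{Rev. Econ. Stud.} 72, 1--19.

Baba, T. and Ninomiya, Y. (2025). Covariate balancing estimation and model selection for difference-in-differences approach. arXiv preprint.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 425--517.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

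Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34, 277--301.

Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

Erd\H os, P. and R\'enyi, A. (1963). On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8, 229--243.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

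Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50, 2386--2415.

Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. \emph{AISTATS}. arXiv:2310.16945.

Ning, Y., Peng, S. and Imai, K. (2020). Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. \emph{Biometrika} 107, 533--554.

Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica} 11, 920--936.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

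Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \emph{J. Amer. Statist. Assoc.} 79, 565--574.

Rosenbaum, P. R. (1987). Model-based direct adjustment. \emph{J. Amer. Statist. Assoc.} 82, 387--394.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48, 811--837.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup
\end{document}
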